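# Contiguous Level Set Estimation with Near-Optimal Search Space Warping for Matérn Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many evaluations connectedness saves in level set estimation. The unknown function lies in a known ball of the Matérn-$\nu$ reproducing kernel Hilbert space on $[0,1]^d$, $d\ge2$, and is observed exactly or with Gaussian noise. The task is to label the components of $\{f\ge h+\epsilon\}$ and $\{f\le h-\epsilon\}$ that contain given seed points. For every function of at most half the permitted norm whose components all contain seeds, the optimal cost is governed by one geometric quantity: the discrete $q$-modulus of the paths joining the two sets, where $q=(2\nu+d)/(2\nu+1)$. For a bounded number of seeds, the upper and lower bounds agree up to logarithmic factors and an arbitrarily small fixed relative change in $\epsilon$. The upper bound is attained by an algorithm that learns a warping of the search space and samples in proportion to warped volume. In the worst case, connectedness lowers the exponent $d/\nu$ in the sample complexity to an explicit smaller value, which is $d/(\nu+1/2)$ in dimensions two and three.

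**Keywords:** Level set estimation · Search space warping · Instance optimality · Extremal length

## 1 Introduction

A designer often needs the whole region in which a product meets its specification, so that manufacturing tolerances can be set or a second criterion applied. When each trial is a crash simulation or an alloy casting, this region must be mapped from few evaluations. Frequently one acceptable design and one unacceptable design are already known, and the regions around them are expected to be connected.

Senadeera et al. [16] observed that standard level set estimation algorithms make no use of such contiguity. They proposed to warp the search space, expanding the parts likely to contain the level, and reported savings in experiments. Their analysis gives the warped method the same regret rate as the unwarped one. Two questions therefore remain: 1) how many evaluations can contiguity save, and 2) which warping achieves the saving?

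We answer both for Matérn kernels on a cube of dimension $d\ge2$, taking contiguity to mean that each component above or below the tolerance band contains a known seed. Consider the warpings that place the two sides of the band at distance at least one from each other. Their least possible volume, measured with exponent $q=(2\nu+d)/(2\nu+1)$, is a classical quantity called the $q$-modulus. Our results are as follows.

- One algorithm, given no geometric information beyond the seeds, needs a number of evaluations proportional to this modulus at a slightly smaller tolerance, up to logarithms and the cost of the seeds (Theorem 1).
- On each contiguous function of at most half the permitted norm, the modulus is also a lower bound, up to logarithms, for every algorithm that reliably labels seeded components (Theorem 2).
- The minimax exponent is found for every $\nu>0$ and $d\ge2$. It is always below the exponent $d/\nu$ of the unrestricted problem (Theorem 3). The same rate holds without seeds if no component has diameter below $\epsilon^{2/(2\nu+d)}$ (Corollary 1).

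One consequence reverses the usual picture. A wide plateau at the level is the hardest case of unrestricted level set estimation. Under contiguity, widening a plateau between the two regions makes the problem easier.

### 1.1 Related Work

The LSE algorithm [9] and TruVaR [5] classify points through Gaussian process confidence intervals, with guarantees in terms of the maximum information gain. Continuous domains are treated in [14,17]. Mason et al. [13] give instance-dependent bounds in a reproducing kernel Hilbert space (RKHS), matched by a lower bound in the linear case. Bachoc et al. [3] obtain minimax rates for Hölder functions and bounds in terms of packing numbers of the band around the level. Zheng et al. [19] prove nearly matching Matérn bounds, with exponent $2+d/\nu$, for identifying near-optimal regions simultaneously. None of these guarantees improves when connectedness alone is added.

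The idea of exploiting contiguity by warping is due to [16], where the length scale of a squared exponential kernel is set from the posterior. Our warping is different, and we make no claim about that algorithm.

Connected classes have been used in graph learning. The query bound for $S^2$ [6] depends on the size and clustering of the cut between classes. Herbster and Lever [12] use $p$-seminorms and $p$-resistance to bound mistakes in online graph labelling. In our problem, the boundary may be placed anywhere in a tolerance band, and a norm bound limits how thin a region can be. Together these lead to the modulus and to the particular exponent $q$.

Several tools are borrowed. Discrete modulus goes back to Duffin [7], and its dual description by random paths is developed in [1]. The analysis of our warping update is that of the $p$-norm perceptron [10] and of online covering [2]. We also use adaptive partitions in the manner of Birman and Solomyak [4], chaining of Poincaré inequalities [11], and testing against bumps [15]. To our knowledge, the link between modulus and the sample complexity of level set estimation is new, as are the resulting exponents.

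### 1.2 Problem Definition

Let $\mathcal X=[0,1]^d$ with $d\ge2$, and let $\|\cdot\|$ be the RKHS norm of a fixed Matérn kernel of smoothness $\nu>0$. We measure the response from the desired level, so that $h=0$, and assume $\|f\|\le B$. An evaluation at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma=0$ is allowed. The kernel, $B$ and $\sigma$ are known. For a tolerance $\epsilon$, put
$$A^+_\epsilon=\{x:f(x)\ge\epsilon\},\qquad A^-_\epsilon=\{x:f(x)\le-\epsilon\}.$$

An algorithm receives a finite nonempty set $S\subset\mathcal X$ of *seeds*. It makes $N$ adaptive, possibly randomised, evaluations and then labels every point of $\mathcal X$ with $+$ or $-$.

The algorithm is **valid** if, for every $f$ with $\|f\|\le B$, with probability at least $1-\delta$ it stops and gives the label $\pm$ to all points of every component of $A^\pm_\epsilon$ that contains a seed.

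The function $f$ is **contiguous** if every component of $A^+_\epsilon$ and of $A^-_\epsilon$ contains a seed. On such a function a valid algorithm labels all of $A^+_\epsilon\cup A^-_\epsilon$ correctly, which is the usual goal of level set estimation.

We take $\epsilon,\delta\in(0,1/4]$ and write
$$T_\epsilon=1+\sigma^2/\epsilon^2,\qquad \Lambda=\log\frac1{\epsilon\delta}.$$
Constants $c,C,\epsilon_0>0$ depend only on $d$, the kernel, $B$ and a slack parameter $\zeta\in(0,1/2]$. We use the exponents
$$s=\nu+\frac d2,\qquad \theta=\frac{d-1}{2\nu+1},\qquad q=1+\theta,\qquad q'=\frac q\theta .$$
They satisfy $1/q+1/q'=1$ and
$$d-q=2\nu\theta>0,\qquad (1-d/q)\,q'=-2\nu. \tag{1}$$

### 1.3 Background

**Matérn Spaces.** The RKHS is the Sobolev space $H^s(\mathcal X)$, with an equivalent norm [18]. Its squared seminorm $|f|^2_{H^s(Q)}$ is superadditive over boxes with disjoint interiors. Let $k=\lceil s\rceil$, and let $I_Q$ denote tensor-product interpolation at $(k+1)^d$ equispaced nodes of a cube $Q$ of side $\ell_Q$. The Sobolev embedding and the Bramble–Hilbert lemma [8] give
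$$\sup_Q|f-I_Qf|\le C_0\,\ell_Q^{\,s-d/2}\,|f|_{H^s(Q)}. \tag{2}$$
The same estimate holds on boxes of bounded aspect ratio, in any dimension and for any order exceeding half the dimension. Let $C_I\ge1$ be the Lebesgue constant of $I_Q$.

**Discrete Modulus.** Fix a depth $j$ and call the closed dyadic cubes of side $2^{-j}$ *pixels*. A *path* $\gamma$ is a sequence of $|\gamma|\ge1$ distinct pixels in which consecutive ones intersect. It *joins* $A$ to $A'$ if its first pixel meets $A$ and its last meets $A'$.

A *warping* assigns a length $\rho_P\ge0$ to each pixel, and $\rho(\gamma)=\sum_{P\in\gamma}\rho_P$. It is *admissible* if $\rho(\gamma)\ge1$ for every path joining $A$ to $A'$. The modulus is
$$\operatorname{Mod}_j(A,A')=\min\Big\{\sum_P\rho_P^q:\ \rho\text{ admissible}\Big\}.$$
Giving each pixel's length to all its children preserves admissibility, so
$$\operatorname{Mod}_{j+1}(A,A')\le2^d\operatorname{Mod}_j(A,A'). \tag{3}$$
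Our complexity measure is
$$M(f,\epsilon)=\operatorname{Mod}_{J(\epsilon)}(A^+_\epsilon,A^-_\epsilon),\qquad J(\epsilon)=\lceil\nu^{-1}\log_2(1/\epsilon)\rceil .$$

For a dyadic cube $Q$, let $w_Q$ be its side measured in pixels. Let $Q^*$ be the concentric cube of three times the side, intersected with $\mathcal X$. Note that $Q^*$ contains the parent of $Q$.

## 2 Proposed Algorithm

The algorithm expands the space between points observed on opposite sides of the level. It then samples the expanded regions, which may reveal further points and cause further expansion. When this process stops, points are labelled by their nearest neighbour in the warped space.

Put $\eta=\zeta\epsilon/4$. We use pixels of depth $J=J((1-\zeta)\epsilon)+j_0$. The constant $j_0\ge0$ is chosen so that the right side of (2) is at most $\eta/2$ on every pixel whenever $\|f\|\le B$. There are $n=2^{dJ}$ pixels. The family $\mathcal D$ of dyadic cubes of depth $0,\dots,J$ has fewer than $2n$ members.

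### 2.1 Warping and Probing

For a union of pixels $E$, define the *warped volume*
$$V(E)=\sum_{P\subset E}\rho_P^q .$$
The *warped distance* $D(P,P')$ is the least value of $\rho(\gamma)$ over paths from $P$ to $P'$, both ends included. It obeys the triangle inequality.

To **expand** a path $\gamma$ with $\rho(\gamma)<1$, we set
$$\rho_P\leftarrow(\rho_P^\theta+\alpha)^{1/\theta}\qquad(P\in\gamma), \tag{4}$$
where $\alpha>0$ is chosen to make $\rho(\gamma)=2$.

A *measurement* is the average of $1+\lceil C\sigma^2\epsilon^{-2}\Lambda\rceil$ evaluations at one point. To **probe** a cube $Q$, we measure at its nodes and form the interpolant $p_Q$ of the results. We then measure at a maximiser of $p_Q$ on $Q$. If the result is at least $\epsilon-3\eta$, we mark as *positive* a pixel of $Q$ containing that point. A minimiser is treated symmetrically and may produce a *negative* pixel. A pixel may carry both marks.

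### 2.2 Level Set Estimation with the Learned Warping

Let $\beta>0$ be a small constant, fixed in Sect. A.1, and put $L=\beta^{-1}\log(4n^2/\delta)$. All ties are broken by fixed rules.

**Algorithm 1.** Level set estimation by path expansion

1. Set $\rho\equiv0$. Draw independent $U_Q\sim\mathrm{Uniform}(0,1)$ for $Q\in\mathcal D$.
2. Probe every cube of $\mathcal D$ that contains a seed.
3. While some path from a positive pixel to a negative pixel has $\rho(\gamma)<1$, expand a shortest such path.
4. If some unprobed $Q\in\mathcal D$ has $U_Q\le LV(Q^*)$, probe the first such cube in a fixed order and return to Step 3.
5. To label $x$, take a pixel $P\ni x$. If $P$ was probed, use the sign of $p_P(x)$. Otherwise use the sign of the marked pixel nearest to $P$ in the distance $D$, or either sign if there is none.

### 2.3 Theoretical Guarantees

Theorem 1 bounds the cost of Algorithm 1 on each function. Theorem 2 gives the corresponding lower bound, and Theorem 3 evaluates the worst case. The proofs are in the supplementary material.

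**Theorem 1.** *Algorithm 1 is valid. For every $f$ with $\|f\|\le B$,*
$$\mathbb E_fN\le C\,T_\epsilon\,\Lambda^3\,\big(|S|+M(f,(1-\zeta)\epsilon)\big).$$

The reason for validity is that a connected region can reach a mislabelled point only by crossing the expanded space. The norm bound prevents it from being thin along the whole crossing, so a probe is likely to detect it.

**Theorem 2.** *Let $\epsilon\le\epsilon_0$. For every valid algorithm and every contiguous $f$ with $\|f\|\le B/2$,*
$$\mathbb E_fN\ge c\,T_\epsilon\,\frac{M(f,\epsilon)}{\log^{q+1}(1/\epsilon)} .$$

This includes valid algorithms designed for the particular function $f$. Neither theorem assumes a margin condition or any regularity of the level set. For fixed $\delta$, they match up to logarithms whenever $|S|+M(f,(1-\zeta)\epsilon)$ is within a constant factor of $M(f,\epsilon)$.

For the worst case, define
$$\kappa=\begin{cases}\dfrac{d}{\nu+1/2},& d\in\{2,3\},\\[2mm] \dfrac{3(d-1)}{2\nu+1},& d\ge3,\ \nu\le1,\\[2mm] \dfrac d\nu\cdot\dfrac{2\nu+d-3}{2\nu+d-2},& d\ge3,\ \nu\ge1.\end{cases} \tag{5}$$
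The formulas agree where their ranges overlap, and $d/(\nu+1/2)\le\kappa<d/\nu$.

**Theorem 3.** *Let $\epsilon\le\epsilon_0$.*

*(a) Every $f$ with $\|f\|\le B$ has $M(f,\epsilon)\le C\epsilon^{-\kappa}\log^2(1/\epsilon)$.*

*(b) Consider the functions with $\|f\|\le B$ for which $A^+_\epsilon$ and $A^-_\epsilon$ are connected and contain the faces $\{x_2=1\}$ and $\{x_2=0\}$ respectively. Suppose an algorithm labels $A^+_\epsilon\cup A^-_\epsilon$ correctly with probability at least $3/4$ on each of them. Then $\mathbb E_fN\ge c\,T_\epsilon\epsilon^{-\kappa}$ for one of them.*

Part (b) holds even for algorithms that may fail on every non-contiguous function. With seeds at two opposite corners, one on each of these faces, the minimax cost over contiguous functions is therefore $T_\epsilon\epsilon^{-\kappa}$ up to logarithms.

Seeds can also be drawn at random.

**Corollary 1.** *Let $\Delta\in(0,1]$, and run Algorithm 1 with $\lceil C\Lambda\Delta^{-q}\epsilon^{-2\theta}\rceil$ independent uniform seeds. If $\|f\|\le B$, then with probability at least $1-2\delta$ every component of $A^\pm_\epsilon$ of diameter at least $\Delta$ is labelled correctly. For fixed small $\delta$, the minimax cost over functions in the ball whose components all have diameter at least $\epsilon^{1/s}$ is $T_\epsilon\epsilon^{-\kappa}$ up to logarithms.*

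## 3 Worked Examples

### 3.1 A Band of Given Width

Let $f$ be a nondecreasing function of $x_1$ alone, with $\|f\|\le B/2$ and one seed in each of $A^\pm_\epsilon$. Suppose the band $\{|f|<\epsilon\}$ has width $\tau\ge\epsilon^{1/\nu}$, and write $j=J(\epsilon)$.

Every joining path uses at least of order $2^j\tau$ pixels meeting the band, so a constant warping of order $(2^j\tau)^{-1}$ on these pixels is admissible. There are also $2^{j(d-1)}$ disjoint straight paths with that order of length. Applying Hölder's inequality to each shows that this warping is optimal up to a constant. Thus
$$M(f,\epsilon)\asymp(\epsilon^2\tau)^{-\theta}.$$

Compare a method that must label all of $A^\pm_\epsilon$ for every function in the ball. It has to exclude a bump of height $\pm2\epsilon$ and width $C\epsilon^{1/\nu}$ everywhere in the band. By Lemma 5 below, it needs at least $cT_\epsilon\tau\epsilon^{-d/\nu}$ evaluations on this same $f$.

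The first cost decreases with $\tau$ and the second increases. For a fixed plateau with $d=2$, $\nu=1/2$ and exact evaluations, the costs are of order $\epsilon^{-1}$, up to logarithms, and at least $\epsilon^{-4}$.

### 3.2 Worst-Case Exponents

The table compares the exponents for exact evaluations. Noise of fixed variance adds 2 to every entry.

| $(d,\nu)$ | $(2,\frac12)$ | $(2,\frac32)$ | $(3,\frac12)$ | $(3,\frac32)$ | $(6,\frac12)$ | $(6,\frac52)$ |
|---|---|---|---|---|---|---|
| Unrestricted, $d/\nu$ | 4 | 4/3 | 6 | 2 | 12 | 12/5 |
| Contiguous, $\kappa$ | 2 | 1 | 3 | 3/2 | 15/2 | 32/15 |

### 3.3 Computational Cost

Each expansion raises $\sum_P\rho_P$ by more than one, and no $\rho_P$ ever exceeds two. Algorithm 1 therefore always stops, after at most $2n$ expansions and $2n$ probes. It performs $O(n)$ shortest path computations and $O(n)$ optimisations of polynomials of fixed degree. Here $n\asymp\epsilon^{-d/\nu}$, so the saving is in evaluations rather than arithmetic.

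## 4 Conclusion

For Matérn kernels on a cube, the cost of estimating a contiguous level set is the least volume of a warping that separates its two sides, within the logarithmic factors and tolerance slack of Theorems 1 and 2. A warping whose volume is at most a constant multiple of this minimum, at the reduced tolerance, can be learned during sampling. In dimensions two and three, contiguity improves the minimax exponent by exactly as much as half a derivative of extra smoothness. The results assume known smoothness and a known norm bound, have constants that grow with $d$, and do not determine the corresponding saving for the squared exponential kernel.

## A Supplementary Material

### A.1 Proof of Theorem 1

Draw in advance the noise for each of the at most $2n((k+1)^d+2)$ possible measurements. Call the noise *accurate* if every measurement error is at most $\eta/(2C_I)$ in absolute value. Since $\log n\le C\Lambda$, a large enough constant in the number of repetitions makes the noise accurate with probability at least $1-\delta/(2n)$.

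Until the last paragraph of this section, we condition on a realisation of accurate noise. Only the $U_Q$ remain random. Unless stated otherwise, $\rho$, $V$ and $D$ refer to the end of the run.

Call $Q\in\mathcal D$ *resolved* if the right side of (2) is at most $\eta/2$. Pixels are resolved, as are subcubes of resolved cubes. The maximal resolved cubes, called *cells*, tile $\mathcal X$ and do not depend on the run.

If a resolved cube is probed, then $|f-p_Q|\le\eta$ on it. The measurement at the maximiser is then at least $\max_Qf-3\eta$. This and the accuracy of the measurements give two facts, together with their analogues for negative marks.

- **(P1)** A probe of a resolved cube meeting $A^+_\epsilon$ marks a pixel of that cube positive.
- **(P2)** Every positive pixel, whichever probe marked it, meets $A^+_{(1-\zeta)\epsilon}$.

**Lemma 1.** *Summing over all cells, $\sum\ell_Q^{-2\nu}\le C\epsilon^{-2}$ and $\sum w_Q^{-2\nu}\le C$.*

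*Proof.* This is clear if $\mathcal X$ is resolved. Otherwise each cell is a child of an unresolved cube, and each unresolved cube contains a minimal unresolved cube $R$. The sum of $\ell^{-2\nu}$ over $R$ and its ancestors is at most $C\ell_R^{-2\nu}$. The minimal unresolved cubes have disjoint interiors and satisfy $\ell_R^{-2\nu}\le C\eta^{-2}|f|^2_{H^s(R)}$. Superadditivity gives the first bound. The second follows from $w_Q=2^J\ell_Q$ and $2^{-2\nu J}\le\epsilon^2$. ∎

**Lemma 2.** $V(\mathcal X)\le C\,M(f,(1-\zeta)\epsilon)$.

*Proof.* Put $\phi_P=\rho_P^\theta$, so that $V(\mathcal X)=\sum_P\phi_P^{q'}$. An expansion adds $\alpha$ to $\phi_P$ along a path whose new length is 2. By convexity and $q'-1=1/\theta$, it increases $V(\mathcal X)$ by at most $2q'\alpha$. Hence $V(\mathcal X)\le2q'F$, where $F$ is the sum of all the increments $\alpha$.

Let $\rho^\circ$ attain $M^\circ=\operatorname{Mod}_J(A^+_{(1-\zeta)\epsilon},A^-_{(1-\zeta)\epsilon})$. By (P2), every expanded path has $\rho^\circ(\gamma)\ge1$. Therefore
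$$F\le\sum_P\rho_P^\circ\phi_P\le(M^\circ)^{1/q}\,V(\mathcal X)^{1/q'}.$$
It follows that $V(\mathcal X)\le(2q')^qM^\circ$. Now apply (3) $j_0$ times. ∎

The next lemma deals with the dependence of the warping on the $U_Q$.

**Lemma 3.** *(a) For a fixed family $\mathcal G\subset\mathcal D$, the probability that no member is probed and $\sum_{Q\in\mathcal G}V(Q^*)>\beta$ is at most $e^{-L\beta}$.*

*(b) If $Q$ contains no seed, then $\Pr(Q\text{ is probed})\le2L\,\mathbb EV(Q^*)$.*

*Proof.* We may assume that no member of $\mathcal G$ contains a seed. Let $V_0$ be the final volume in the modified run in which Step 4 ignores $\mathcal G$. It is independent of $(U_Q)_{Q\in\mathcal G}$.

The two runs agree until the true run probes a member of $\mathcal G$, and volumes never decrease. Hence the true run probes no member exactly when $U_Q>LV_0(Q^*)$ for all $Q\in\mathcal G$, and in that case $V=V_0$. Given $V_0$, this event has probability at most $\exp(-L\sum_{\mathcal G}V_0(Q^*))$. This proves (a).

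For (b), take $\mathcal G=\{Q\}$ and $v=\min\{1,LV_0(Q^*)\}$. Given $v$, the cube is probed with probability $v$. If it is probed, then $LV(Q^*)\ge U_Q$. If not, then $LV(Q^*)=v$. Thus the conditional mean of $LV(Q^*)$ is at least $\mathbb E[\min\{U_Q,v\}\mid v]\ge v/2$. ∎

**Lemma 4.** *The following hold for every warping.*

*(a) If $P,P'$ are pixels of $Q\in\mathcal D$, then $D(P,P')\le CV(Q)^{1/q}$.*

*(b) Let $Q_1,\dots,Q_m\in\mathcal D$, with consecutive cubes intersecting. For pixels $P\subset Q_1$ and $P'\subset Q_m$,*
$$D(P,P')\le C\Big(1+\sum_iw_{Q_i}^{-2\nu}\Big)^{1/q'}\Big(\sum_iV(Q_i^*)\Big)^{1/q}.$$

*Proof.* Let $\bar D(E,E')$ be the mean of $D$ over independent uniform pixels of $E$ and $E'$. It obeys the triangle inequality.

Let $R$ be a box whose sides are between $w$ and $3w$ pixels. Join two uniform pixels of $R$ by changing one coordinate at a time. The $i$-th leg lies in a row of $R$ in direction $i$, and this row is uniformly distributed. Hence $\bar D(R,R)$ is at most $3dw$ times the mean of $\rho$ on $R$. By Jensen's inequality, any cubes $E,E'\subset R$ of side at least $w/2$ satisfy
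$$\bar D(E,E')\le6^{2d}\bar D(R,R)\le Cw^{1-d/q}V(R)^{1/q}. \tag{6}$$

For dyadic $Q'\subset Q$, apply (6) to each child and parent between them. Since $q<d$, the terms form a geometric series, and
$$\bar D(Q',Q)\le Cw_{Q'}^{1-d/q}V(Q)^{1/q}. \tag{7}$$
Taking $Q'=P$ and $Q'=P'$ proves (a).

Now let $Q,Q'$ intersect, with $w_{Q'}\le w_Q$. Choose a dyadic $Q''\subset Q$ that meets $Q'$ and has the same size as $Q'$. Then $Q''\subset Q'^*$, so (6) and (7) give
$$\bar D(Q,Q')\le Cw_{Q'}^{1-d/q}\big(V(Q^*)+V(Q'^*)\big)^{1/q}.$$
Sum this along the chain and use (7) at the two ends. Hölder's inequality and (1) give (b). ∎

**Validity.** Form a graph on the cells meeting $A^+_\epsilon$, joining two cells when they share a point of $A^+_\epsilon$. The cells meeting one component of $A^+_\epsilon$ are connected in this graph, because they form a finite closed cover of a connected set.

For each vertex connected to a cell containing a seed, fix a simple route in the graph to such a cell. Do the same for $A^-_\epsilon$. The routes have at most $2n^2$ initial segments in total. By Lemma 3(a), with probability at least $1-\delta/2$, every initial segment consisting of unprobed cells has $\sum V(Q^*)\le\beta$. Assume that this holds.

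Let $D^\pm(P)$ be the distance from $P$ to the nearest pixel marked $\pm$, infinite if there is none.

*Claim.* If a pixel $P'$ lies in a probed cell, meets $A^+_\epsilon$, and has $V(P')\le\beta$, then $D^+(P')\le C\beta^{1/q}$.

To see this, take the largest dyadic cube $Q$ between $P'$ and its cell with $V(Q)\le\beta$. Either $Q$ is the cell, or its parent has volume above $\beta$ and so $LV(Q^*)>1$. In both cases $Q$ is probed. The claim follows from (P1) and Lemma 4(a).

Now let $x\in A^+_\epsilon$, and let $P\ni x$ be the pixel used in Step 5. Suppose the cell containing $P$ has a route $Q_1,Q_2,\dots$, as it does when the component of $x$ contains a seed.

If $P$ is probed, then $p_P(x)\ge\epsilon-\eta>0$ and the label is correct. Otherwise $V(P)\le1/L\le\beta$. Let $Q_m$ be the first probed cell of the route, which exists by Step 2. If $m=1$, the claim applies to $P$.

If $m>1$, choose a point of $Q_{m-1}\cap Q_m\cap A^+_\epsilon$, and pixels $P''\subset Q_{m-1}$ and $P'\subset Q_m$ containing it. Lemmas 1 and 4(b) give $D(P,P'')\le C\beta^{1/q}$. Also $P'\subset Q_{m-1}^*$, so $V(P')\le\beta$ and the claim applies to $P'$. The pixels $P''$ and $P'$ intersect, so the two paths can be concatenated.

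In either case $D^+(P)\le C\beta^{1/q}$, with $C$ independent of $\beta$. Fix $\beta$ so that this is less than $1/2$. Step 3 ensures $D^+(P)+D^-(P)\ge1$, so $x$ is labelled $+$. The argument for $A^-_\epsilon$ is symmetric.

**Cost.** Each pixel belongs to at most $3^d(J+1)$ of the sets $Q^*$. By Lemmas 2 and 3(b), the expected number of probes is at most
$$2^d(J+1)|S|+CL(J+1)M(f,(1-\zeta)\epsilon).$$
Here $J+1$ and $L$ are at most $C\Lambda$, and each probe costs at most $CT_\epsilon\Lambda$ evaluations.

Inaccurate noise adds at most $\delta/(2n)$ to the failure probability and at most $\delta$ to the expected number of probes. This proves Theorem 1. ∎

### A.2 Proof of Theorem 2

We use a standard testing bound.

**Lemma 5.** *Suppose that $\mathbb E_fN<\infty$, and that the probability of stopping with a given label at a given point differs by at least $1/4$ under $f$ and $g$. Then*
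$$\mathbb E_f\sum_{t\le N}\mathbf 1\{f(x_t)\ne g(x_t)\}\ge\frac14,\qquad \mathbb E_f\sum_{t\le N}(f-g)^2(x_t)\ge\frac{\sigma^2}4 .$$

*Proof.* With the same noise and internal randomness, the two runs agree until a point with $f\ne g$ is queried. This gives the first bound. For $\sigma>0$, the second expectation divided by $2\sigma^2$ is the Kullback–Leibler divergence between the two runs. By Pinsker's inequality this divergence is at least $1/8$. ∎

We may assume that $\mathbb E_fN<\infty$ and that both $A^\pm_\epsilon$ are nonempty. Use pixels of depth $j=J(\epsilon)-j_1$, where the constant $j_1$ is chosen below and $\epsilon_0$ ensures $j\ge0$. Put $M=\operatorname{Mod}_j(A^+_\epsilon,A^-_\epsilon)>0$. By (3), $M\ge2^{-dj_1}M(f,\epsilon)$.

**A random path.** The optimal warping has $0\le\rho\le1$, since truncation preserves admissibility. It also minimises $\sum|\rho_P|^q/q$ over real vectors satisfying the linear path constraints. Lagrange multipliers give numbers $\lambda_\gamma\ge0$, supported on joining paths with $\rho(\gamma)=1$, such that
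$$\rho_P^\theta=\sum_{\gamma\ni P}\lambda_\gamma .$$
Multiplying by $\rho_P$ and summing gives $\sum_\gamma\lambda_\gamma=M$. Draw $\gamma$ with probability $\lambda_\gamma/M$. Then $\mu_P=\Pr(P\in\gamma)=\rho_P^\theta/M$ satisfies
$$\mu_P\le1/M,\qquad\sum_P\mu_P^{q'}=M^{1-q'}. \tag{8}$$

For a dyadic cube $Q$ of depth at most $j$, let $\pi(Q)$ be the probability that $\gamma$ has a pixel in $Q$ and $|\gamma|\ge w_Q$. Such a path has at least $w_Q$ pixels in $Q^*$. Hence
$$w_Q\,\pi(Q)\le\sum_{P\subset Q^*}\mu_P\le(3w_Q)^{d/q}\Big(\sum_{P\subset Q^*}\mu_P^{q'}\Big)^{1/q'}.$$
Using (1) and (8), and summing over the $j+1$ depths, we obtain
$$\sum_Qw_Q^{-2\nu}\pi(Q)^{q'}\le C(j+1)M^{1-q'}. \tag{9}$$

**Thickening the path.** Put $\pi_0=(j+1)^\theta/M$. Call $Q$ *usable* for $\gamma$ if it contains a pixel of $\gamma$, has $w_Q\le|\gamma|$, and has $\pi(Q)\le\pi_0$. By (8), every pixel of $\gamma$ is usable. The family $\mathcal Q_\gamma$ of maximal usable cubes therefore covers $\gamma$. Each fixed cube belongs to $\mathcal Q_\gamma$ with probability at most $\pi_0$.

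Every member of $\mathcal Q_\gamma$ is of at least one of the following kinds:

1. It is $\mathcal X$.
2. It has $w_Q\le|\gamma|<2w_Q$. There are at most $3^d$ such members.
3. Its parent $R$ has $\pi(R)>\pi_0$.

Since $w_Q\ge1$, the first two kinds contribute at most $1+3^d$ to $\sum_{\mathcal Q_\gamma}w_Q^{-2\nu}$. By (9), the expected contribution of the third kind is at most
$$C\pi_0\sum_{R:\,\pi(R)>\pi_0}w_R^{-2\nu}\le C(j+1)(\pi_0M)^{1-q'}=C.$$
By Markov's inequality, with probability at least $1/2$,
$$\sum_{Q\in\mathcal Q_\gamma}w_Q^{-2\nu}\le C_1, \tag{10}$$
where $C_1$ depends only on $d$ and $\nu$.

**The alternative function.** Let $\psi_Q$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, equal to one on $Q$ and supported in the concentric cube of twice the side. Put $\psi_\gamma=\sum_{Q\in\mathcal Q_\gamma}\psi_Q$.

Let $\psi^{(i)}$ collect the terms of depth $i$, and let $a_i^2$ be the sum of $\ell_Q^{-2\nu}$ over those terms. Bounded overlap gives
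$$\|\psi^{(i)}\|_{H^t(\mathbb R^d)}\le C_t\,2^{i(t-s)}a_i$$
for integers $t\ge0$, and hence for all $t\ge0$ by interpolation. Since $s>1$, for $i\le i'$ we have
$$|\langle\psi^{(i)},\psi^{(i')}\rangle_{H^s}|\le\|\psi^{(i)}\|_{H^{s+1}}\|\psi^{(i')}\|_{H^{s-1}}\le C2^{i-i'}a_ia_{i'}.$$
Thus $\|\psi_\gamma\|^2\le C\sum_ia_i^2$. Under (10) this gives $\|2\epsilon\psi_\gamma\|\le C\epsilon2^{\nu j}\le C2^{-\nu j_1}$, with constants independent of $j_1$. Fix $j_1$ so that this is at most $B/2$. Then $f_\gamma=f+2\epsilon\psi_\gamma$ has norm at most $B$.

The union of the pixels of $\gamma$ contains a curve from $A^+_\epsilon$ to $A^-_\epsilon$. Stop the curve at its first point $z$ in $A^-_\epsilon$. Along it $f\ge-\epsilon$ and $\psi_\gamma\ge1$, so $f_\gamma\ge\epsilon$.

By contiguity, the starting point is connected to a seed within $A^+_\epsilon\subset\{f_\gamma\ge\epsilon\}$. Hence $z$ lies in a seeded component of $\{f_\gamma\ge\epsilon\}$. It also lies in a seeded component of $\{f\le-\epsilon\}$. A valid algorithm therefore labels $z$ with $-$ with probability at least $3/4$ under $f$, and at most $1/4$ under $f_\gamma$.

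**Averaging.** Let $Z_\gamma(x)$ count the $Q\in\mathcal Q_\gamma$ with $\psi_Q(x)\ne0$. It is an integer and is at least $\psi_\gamma(x)$. Whenever (10) holds, Lemma 5 gives
$$\mathbb E_f\sum_{t\le N}Z_\gamma(x_t)^2\ge T_\epsilon/32 .$$
A fixed $x$ lies in the supports of at most $C(j+1)$ of the bumps $\psi_Q$. Thus
$$\mathbb E_\gamma Z_\gamma(x)^2\le C(j+1)^2\pi_0=C(j+1)^{q+1}/M.$$
The run under $f$ is independent of $\gamma$. Averaging over $\gamma$ yields $C(j+1)^{q+1}M^{-1}\,\mathbb E_fN\ge T_\epsilon/64$, as required. ∎

### A.3 Proof of Theorem 3

We begin with an inequality in one variable.

**Lemma 6.** *Let $t>3/2$, $r\ge1/(t-1)$ and $G=\|u\|_{H^t(0,1)}$. Then, with $C$ depending only on $t$ and $r$,*
$$\int_0^1\Big(\frac{|u'|}{|u|+\epsilon}\Big)^{1+r}\le1+C(G/\epsilon)^r\log(2+G/\epsilon).$$

*Proof.* We have $\sup|u'|\le CG$. Fix $0<\lambda\le CG$ and an integer $K\ge1$. Cutting greedily from the left, split $[0,1]$ into at most $2K+1$ intervals of length at most $1/K$, each carrying at most a fraction $1/K$ of $|u'|^2_{H^{t-1}(0,1)}$.

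By the one-dimensional form of (2), on each interval $u'$ is within $CGK^{1-t}$ of a polynomial $p$ of bounded degree. This error is at most $\lambda/3$ for some $K\le C(G/\lambda)^{1/(t-1)}\le C(G/\lambda)^r$. On each interval, the set $\{|p|\ge\lambda/2\}$ then contains $\{|u'|>\lambda\}$. It has boundedly many components, and $u$ is monotone on each.

On an interval of monotonicity, $\int|u'|(|u|+\epsilon)^{-1-r}\le2\epsilon^{-r}/r$. The region $\lambda<|u'|\le2\lambda$ therefore contributes at most $CK(\lambda/\epsilon)^r\le C(G/\epsilon)^r$. Sum over $\lambda=2^i\epsilon\le CG$ with $i\ge0$. The region $|u'|\le\epsilon$ contributes at most one. ∎

**Part (a): reduction to counting cubes.** Use pixels of depth $J(\epsilon)$. Call a dyadic cube $Q$ *crossing* if $Q^*$ meets both $A^+_\epsilon$ and $A^-_\epsilon$. Let $n_\tau$ be the number of crossing cubes of side $\tau$.

Given a joining path $\gamma$, take the smallest dyadic $Q$ that contains its first pixel and has $\gamma\subset Q^*$. This cube is crossing, and minimality gives $|\gamma|\ge w_Q/2$. Hence
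$$\rho_P=\max\{2/w_Q:\ Q\text{ crossing},\ P\subset Q^*\}$$
is admissible, where an empty maximum is zero. By (1),
$$M(f,\epsilon)\le C\sum_{Q\text{ crossing}}w_Q^{d-q}\le C\sum_\tau n_\tau\,(\tau^{2\nu}/\epsilon^2)^\theta. \tag{11}$$
The last sum has $O(\log(1/\epsilon))$ terms, all with $\tau\ge\epsilon^{1/\nu}/2$. We bound each by $C\epsilon^{-\kappa}\log(1/\epsilon)$.

If $\tau\ge\epsilon^{1/s}$, then $n_\tau\le\tau^{-d}$ bounds the term by $\tau^{-q}\epsilon^{-2\theta}\le\epsilon^{-d/(\nu+1/2)}\le\epsilon^{-\kappa}$. Assume from now on that $\tau<\epsilon^{1/s}$.

**Irregular cubes.** Extend $f$ boundedly to $H^s(\mathbb R^d)$, and let $g$ be its Fourier truncation to frequencies of size at most $1/\tau$. Then
$$\|f-g\|_{L^2}\le C\tau^s,\qquad\|f-g\|_{H^s}\le C,\qquad\|g\|_{H^t}\le C_t\,\tau^{-\max\{t-s,0\}}.$$
Call a cube $Q$ of side $\tau$ *regular* if, on $Q^*$, both $|f-g|\le c_0\epsilon$ and $|g-p|\le c_0\epsilon$ for some polynomial $p$ of coordinate degree at most $k$. The constant $c_0\le1/4$ is fixed below.

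The scaled Sobolev inequality states that
$$\sup_{Q^*}|v|^2\le C\big(\tau^{-d}\|v\|_{L^2(Q^*)}^2+\tau^{2\nu}|v|_{H^s(Q^*)}^2\big).$$
Apply it to $v=f-g$, apply (2) to $g$, and sum over $Q$. This shows that at most $C\tau^{2\nu}/\epsilon^2$ cubes are irregular. Their contribution to (11) is at most $C(\tau^{2\nu}/\epsilon^2)^q\le C\epsilon^{-d/(\nu+1/2)}$.

**Regular cubes.** If $Q$ is regular and crossing, then $p$ changes sign on $Q^*$, and $m=\sup_{Q^*}|p|\ge\epsilon/2$. By equivalence of norms on polynomials, the mean absolute deviation of $p$ from its mean on $Q^*$ is at least $c_1m$, where $c_1$ depends only on $d$ and $k$. Taking $c_0\le c_1/8$, the corresponding deviation of $g$ is at least $c_1m/2$.

Poincaré's inequality shows that the mean of $|\nabla g|$ on $Q^*$ is at least $cm/\tau$. Also $|g|+\epsilon\le4m$ there. By Jensen's inequality and bounded overlap, for any fixed $r>0$ the number of regular crossing cubes is at most
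$$C\tau^{1+r-d}\int_{\mathcal X}\Big(\frac{|\nabla g|}{|g|+\epsilon}\Big)^{1+r}.$$

Let $G_i(z)$ be the $H^t(\mathbb R)$ norm of $g$ on the line in direction $i$ whose other coordinates are $z$. Since $g$ is band-limited, $G_i(z)\le C\tau^{-C}$ uniformly. Apply Lemma 6 on these lines and use $1-d+2\nu\theta=-\theta$. For $t>3/2$ and $r\ge1/(t-1)$, the contribution of the regular cubes to (11) is at most
$$C\,\tau^{r-\theta}\epsilon^{-r-2\theta}\,\Gamma\log(1/\epsilon),\qquad\Gamma=1+\max_i\int_{[0,1]^{d-1}}G_i(z)^r\,dz. \tag{12}$$
When $r\le2$, Jensen's inequality and Plancherel's theorem give $\Gamma\le1+C\|g\|_{H^t}^r$. Note also that $\theta\ge1/(s-1)$ exactly when $d\ge3$. We now choose $t$ and $r$.

- **$d=2$.** Take $t=s+1/2$ and $r=1/(t-1)=2\theta<2$. Then $\Gamma\le C\tau^{-\theta}$, so (12) is at most $C\epsilon^{-4\theta}\log(1/\epsilon)$. Here $4\theta=\kappa$.

- **$d\ge3$ and $\nu\ge1$.** Take $t=s$ and $r=1/(s-1)\le\min\{2,\theta\}$, so that $\Gamma\le C$. Since $\tau\ge\epsilon^{1/\nu}/2$, the exponent of $1/\epsilon$ in (12) is at most
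$$\frac{\theta-r}\nu+r+2\theta=\frac{d-1}\nu+\frac{\nu-1}{\nu(s-1)}=\kappa. \tag{13}$$

- **$d\ge3$ and $\nu<1$.** Take $r=\theta$. As $3\theta=\kappa$, it suffices to show $\Gamma\le C$. If $\theta\le2$, take $t=s$. If $\theta>2$, take
$$t=s-(d-1)\Big(\frac12-\frac1\theta\Big)=3\nu+\frac32,$$
so that $1/(t-1)<2<r$. Minkowski's integral inequality and the embedding $H^{s-t}(\mathbb R^{d-1})\subset L^\theta(\mathbb R^{d-1})$ give
$$\|G_i\|_{L^\theta}\le\Big\|\,\|(1-\partial_i^2)^{t/2}g\|_{L_z^\theta}\Big\|_{L^2_{x_i}}\le C\|g\|_{H^s}\le C.$$

This proves part (a).

**Part (b): construction.** Let $\chi$ be smooth and nondecreasing on $[0,1]$, with $\chi(0)=-2$, $\chi(1)=2$ and $\chi=0$ on $[1/4,3/4]$. For $0<\omega\le1/10$, put
$$f_0(x)=a\big(\sin(x_1/\omega)+\chi(x_2)\big),\qquad a=c_2\omega^s,$$
where $c_2$ is small enough that $\|f_0\|\le B/2$ for all such $\omega$. Set
$$\tau=8\epsilon\omega/a,\qquad b=C_2(\epsilon^2\tau)^{1/(2\nu+1)}.$$
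We will choose $\omega$ so that $b\le\tau\le\omega$. In particular, $a\ge8\epsilon$.

Take centres $z$ with $z_1\in\pi\omega\mathbb Z\cap[\omega,1-\omega]$ and with $(z_2,\dots,z_d)$ on a grid of spacing $2b$ in $[1/4,3/4]^{d-1}$. Their number satisfies
$$K\ge c\,\omega^{-1}(\epsilon^2\tau)^{-\theta}.$$
Let $\varphi$ be a smooth bump supported in $(-1,1)$, with $0\le\varphi\le1$, $\varphi(0)=1$ and $|\varphi'|\le2$. Define
$$\psi_z(x)=\varphi\Big(\frac{x_1-z_1}\tau\Big)\prod_{i\ge2}\varphi\Big(\frac{x_i-z_i}b\Big),\qquad f_z^\pm=f_0\pm\epsilon\psi_z.$$
The supports are disjoint, and $f_z^\pm(z)=\pm\epsilon$. Since $b\le\tau$, scaling gives
$$\|\epsilon\psi_z\|\le C\epsilon\,b^{-s}(\tau b^{d-1})^{1/2}=C\,C_2^{-\nu-1/2}.$$
Fix $C_2$ so that this is at most $B/2$.

**Connectedness.** On the slab $|x_1-z_1|\le\tau$ we have $|\partial_1f_0|\ge a/(2\omega)$ and $\epsilon|\partial_1\psi_z|\le a/(4\omega)$. So $f_z^\pm$ is monotone in $x_1$ across the slab. Outside the open slab it equals $f_0$ and is nondecreasing in $x_2$.

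From any point we can therefore leave the open slab and reach the face $x_2=1$ without decreasing the function. On that face the function is at least $a\ge\epsilon$. Hence $A^+_\epsilon$ is connected and contains the face. The same argument applies to $A^-_\epsilon$ and the face $x_2=0$, and to $f_0$ itself. All these functions belong to the class in (b).

**Testing.** Assume $\mathbb E_{f_0}N<\infty$. Under $f_0$, at each centre $z$ one of the two labels has probability at most $1/2$. Under the corresponding $f_z^\pm$ it has probability at least $3/4$. By Lemma 5, the expected number of queries under $f_0$ in the support of $\psi_z$ is at least $T_\epsilon/8$. Summing over the centres gives $\mathbb E_{f_0}N\ge KT_\epsilon/8$.

It remains to choose $\omega$. We have $\tau=8\epsilon\omega^{1-s}/c_2$, and $b\le\tau$ is equivalent to $\tau\ge C_3\epsilon^{1/\nu}$ for a constant $C_3$. For small $\epsilon$, each choice below satisfies $b\le\tau\le\omega\le1/10$.

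- If $d=2$, choose $\omega\asymp\epsilon^{1/s}$ so that $\tau=\omega$. Then $K\ge c\epsilon^{-q/s-2\theta}=c\epsilon^{-\kappa}$.
- If $d\ge3$ and $\nu\le1$, choose $\omega$ to be a sufficiently small constant. Then $\tau\asymp\epsilon$ and $K\ge c\epsilon^{-3\theta}=c\epsilon^{-\kappa}$.
- If $d\ge3$ and $\nu>1$, choose $\omega\asymp\epsilon^{(\nu-1)/(\nu(s-1))}$ so that $\tau=C_3\epsilon^{1/\nu}$. Then $K\ge c\,\omega^{-1}\epsilon^{-(d-1)/\nu}\ge c\epsilon^{-\kappa}$ by (13).

This proves part (b). ∎

### A.4 Proof of Corollary 1

The validity argument in Sect. A.1 labels a component correctly whenever its cells are connected, in the corresponding graph, to a cell containing a seed. Consider the cells meeting a component of diameter at least $\Delta$. By Hölder's inequality, (1) and Lemma 1,
$$\frac\Delta{\sqrt d}\le\sum\ell_Q\le\Big(\sum\ell_Q^{-2\nu}\Big)^{1/q'}\Big(\sum\ell_Q^d\Big)^{1/q}\le C\epsilon^{-2/q'}\Big(\sum\ell_Q^d\Big)^{1/q}.$$
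These cells therefore have total Lebesgue measure at least $c\Delta^q\epsilon^{2\theta}$.

The two graphs have at most $2n$ connected components in total. With probability at least $1-\delta$, the stated number of uniform seeds hits every graph component of at least this measure. The first assertion follows.

For $\Delta=\epsilon^{1/s}$, the number of seeds is at most $C\Lambda\epsilon^{-d/(\nu+1/2)}\le C\Lambda\epsilon^{-\kappa}$. Theorems 1 and 3(a) give the upper bound. The sets $A^\pm_\epsilon$ in Theorem 3(b) are connected and have diameter at least one, so that theorem gives the lower bound. ∎
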